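# A Short Proof of Logarithmic Regret for Multi-user Channel Access with Imperfect Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang, Yan and Wang proposed a centralized and a distributed policy for secondary users that sense several channels imperfectly and access some of them. We give a short proof that both policies, unchanged, have logarithmic regret at every horizon and for every access limit. We assume independent channels with distinct idle probabilities, nondegenerate readings that are nonnegatively correlated across users, and feedback that reports collisions between secondary users. The only outside result used is Hoeffding's inequality, and we never need to show that a distributed user learns the order of the channels. Regret is measured against the explicit genie-aided allocations of the original paper. An example shows that, in the distributed case, this allocation cannot in general be replaced by the best one.

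**Keywords:** Multi-user channel sensing and access · Multi-armed bandit · Rank randomization · Logarithmic regret

## 1 Introduction

In a cognitive radio network, secondary users (SUs) transmit on licensed channels while the owners are silent. The SUs do not know how often each channel is idle. They must learn this from noisy readings while also keeping out of each other's way. The throughput lost in $t$ slots, relative to a genie that knows the statistics, is the regret $R(t)$.

The policies considered here rank channels by the upper confidence index of Auer et al. [1]. For one SU with imperfect sensing, such policies were analysed by Zhang et al. [2]. For several SUs that each sense one channel perfectly, Anandkumar et al. [3] let each SU hold a rank and redraw it after a collision. Gai and Krishnamachari [4] and Besson and Kaufmann [5] obtained logarithmic regret with different selection rules. Xu et al. [6] extended rank randomization to SUs that sense several channels imperfectly. Their main result, Theorem 2 of [6], states that $R(t)=O(\ln t)$ for this distributed policy. Their Theorem 1 is its centralized counterpart.

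The only proof of the distributed result that we know is the one in [6]. It makes three separate counts: selections of poor channels, slots in which an SU orders the good channels wrongly, and collisions. It draws on pairwise index comparisons from [2] and on the Markov chain collision bound of [3]. The second count (Lemma 5 of [6]) is justified by analogy with the centralized case, where wrongly ordered channels are sensed and so get corrected. A distributed SU may sense neither channel of a wrongly ordered pair, so that argument does not carry over as it stands.

The proof below needs neither this count nor the imported results. It has three steps.

1. One application of Hoeffding's inequality shows that all but $O(\ln t)$ slots, in expectation, are *calm*: the confidence intervals are valid and every sensed channel is well sampled. This already settles the centralized case.
2. In a calm slot, disjoint sensing sets are necessarily the genie's sets, and they persist while the slots stay calm.
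3. A run of calm slots with overlapping sets has bounded expected length. A colliding SU whose order is right can draw its own label as its rank. One whose order is wrong can draw a rank that exposes the error, and the slot is then not calm.

Step 1 is the standard counting argument of [1]. Charging a run of collisions to the error before it follows [3, 6]. Steering colliding users to a fixed solution is an idea from decentralized constraint satisfaction; see Duffy et al. [7]. What we add is step 2 and the exposure of wrong orders in step 3.

Section 2 fixes the model. Sections 3 and 4 treat the centralized and distributed policies. Section 5 examines the benchmark on a numerical example, and Section 6 concludes.

## 2 System Model and Problem Formulation

There are $U$ SUs and $N$ channels. In each slot an SU senses $M$ channels and accesses at most $K$ of them, where $1\le K\le M<N$ and $m:=UM\le N$. Channel $i$ is idle with probability $\theta_i$, and $\theta_1>\dots>\theta_N$. With detection probability $P_d$ and false-alarm probability $P_f<P_d$, channel $i$ is *read* idle with probability

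$$\mu_i=(1-P_f)\theta_i+(1-P_d)(1-\theta_i).$$

Hence $\mu_1>\dots>\mu_N$. We make three points of the model explicit.

- **(A1)** States and readings are independent across channels and slots. The readings of two SUs on one channel are nonnegatively correlated. This covers both identical readings and errors that are independent given the channel state.
- **(A2)** $0<\mu_i<1$ for all $i$. This is automatic if both kinds of sensing error can occur, or if all $\theta_i\in(0,1)$.
- **(A3)** The collision feedback (the ACK of [6]) tells an SU whether another SU accessed a channel that it accessed. A missed detection of a primary user is not reported as a collision.

An SU that reads channel $i$ idle and accesses it alone earns $(1-P_f)\theta_i/\mu_i\in[0,1]$, which is nonincreasing in $i$. A collision earns nothing. The total reward of a slot therefore lies in $[0,UK]$. The regret $R(t)$ is the genie's expected reward in slots $1,\dots,t$ minus that of the policy.

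A *learner* is the central agent in Section 3 and an individual SU in Section 4. Each learner begins with an initialization of at most $N$ slots in which it senses every channel. Suppose that by the end of slot $j$ learner $u$ has sensed channel $i$ in $T_{u,i}(j)$ slots and read it idle in $Y_{u,i}(j)$ of them. Its index in slot $j$ is

$$g_{u,i}(j)=\frac{Y_{u,i}(j-1)}{T_{u,i}(j-1)}+\sqrt{\frac{2\ln(j-1)}{T_{u,i}(j-1)}}.$$

Its *list* is the sequence of channels in decreasing order of index, with ties broken by a fixed rule. The index of [6] is an increasing affine function of $g_{u,i}(j)$, so it gives the same list.

*Notation.* Write $[n]=\{1,\dots,n\}$. Fix a horizon $t\ge2$ and put

$$\Delta=\min_{i\le m,\ i<N}(\mu_i-\mu_{i+1}),\qquad L=\frac{32\ln t}{\Delta^2}.$$

Let $\mathcal F_j$ be the history up to and including the choice of sensing sets in slot $j$, before their readings are seen.

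## 3 Centralized Sensing and Access

**Algorithm 1** ($\rho^{\mathrm{CENT}}$ of [6]). In each slot after initialization:

1. The channels in positions $1,\dots,m$ of the agent's list are sensed, each by one SU.
2. Those read idle are assigned for access in list order, up to a fixed cap of at most $UK$ channels.

The genie does the same with the true list $1,\dots,N$.

The next definition and the two lemmas that follow apply to both frameworks. Call slot $j$ **calm** if $N<j\le t$ and, for every learner $u$,

- **(C1)** $\left|\dfrac{Y_{u,i}(j-1)}{T_{u,i}(j-1)}-\mu_i\right|\le\sqrt{\dfrac{2\ln(j-1)}{T_{u,i}(j-1)}}$ for every channel $i$;
- **(C2)** $T_{u,i}(j-1)>L$ for every channel $i$ that $u$ senses in slot $j$.

Calmness of slot $j$ is determined by $\mathcal F_j$. By the choice of $L$, in a calm slot

$$g_{u,i}(j)\ge\mu_i\ \text{ for all } i,\qquad g_{u,i}(j)<\mu_i+\Delta/2\ \text{ whenever } T_{u,i}(j-1)>L. \tag{1}$$

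**Lemma 1.** *With $V$ learners, the number $Z$ of slots in $[t]$ that are not calm satisfies $\mathbb E[Z]\le VN(L+2)$.*

*Proof.* Fix a learner $u$ and a channel $i$, and consider slots $j>N$. This pair violates (C2) at most $L$ times, because $T_{u,i}\ge1$ and each violation increases it.

Sensing decisions precede the readings, so the successive readings of $i$ by $u$ are independent Bernoulli variables with mean $\mu_i$. Hoeffding's inequality [8] states that the average of $s$ such variables differs from $\mu_i$ by more than $\varepsilon$ with probability at most $2e^{-2s\varepsilon^2}$. Taking a union bound over $s\in[j-1]$, the pair violates (C1) in slot $j$ with probability at most $2(j-1)^{-3}$. The sum of these bounds over $j\ge3$ is less than 1.

Adding the first $N$ slots gives $\mathbb E[Z]\le N+VN(L+1)\le VN(L+2)$. ∎

**Lemma 2.** *In a calm slot, if a learner senses channel $k$ from position $p\le m$ of its list, then $k\le p$. Moreover, the channels it senses appear in its list in their true order.*

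*Proof.* By (1), channels $1,\dots,p$ all have index at least $\mu_p$, so the $p$-th largest index is at least $\mu_p$. Thus $\mu_p\le g_{u,k}(j)<\mu_k+\Delta/2$, which forces $k\le p$. Both policies sense only from positions in $[m]$, so all sensed channels lie in $[m]$. If $k<k'$ are both sensed, then $g_{u,k'}(j)<\mu_{k'}+\Delta/2<\mu_k\le g_{u,k}(j)$. ∎

**Theorem 1.** *In the model of Section 2, Algorithm 1 satisfies, for every $t\ge2$,*

$$|R(t)|\le UKN\left(\frac{32\ln t}{\Delta^2}+2\right).$$

*Proof.* In a calm slot, Lemma 2 shows that the agent's list begins $1,\dots,m$, so the agent acts as the genie does. Any other slot contributes at most $UK$ in absolute value. Apply Lemma 1 with $V=1$. ∎

## 4 Distributed Sensing and Access

Partition $[m]$ into the sets

$$A_r=\{r\}\cup\{m-r(M-1)+1,\dots,m-(r-1)(M-1)\},\qquad r\in[U].$$

Thus $A_r$ consists of $r$ and the $r$-th block of length $M-1$ counted from the end of $[m]$. These are the sets $\mathcal M_r^*$ of [6].

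The genie gives one set $A_r$ to each SU, and each SU accesses up to $K$ of its channels that are read idle, best first. For $K=1$, the resulting benchmark and regret are (13) and (14) of [6].

**Algorithm 2** ($\rho^{\mathrm{RANDOMIZE}}$ of [6]). Each SU holds a rank $r\in[U]$, initially arbitrary. In each slot after initialization:

1. If the SU collided in the previous slot, it redraws $r$ uniformly from $[U]$, independently of everything else.
2. It senses the channels in the positions $A_r$ of its own list.
3. It accesses up to $K$ of those read idle, in list order.

We first show that, during calm slots, only a redraw can change a sensing set.

**Lemma 3.** *If slots $j$ and $j+1$ are calm and an SU has the same rank in both, then it senses the same channels in both.*

*Proof.* Call the SU $u$. We claim that each of its indices changes by less than $\Delta/2$ between the two slots. If $T_{u,i}(j-1)>L$, this follows from (1). Otherwise, by (C2), $u$ does not sense $i$ in slot $j$, and the change is at most

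$$\sqrt{2\ln j}-\sqrt{2\ln(j-1)}\le\frac1{j-1}<\frac1L<\frac\Delta2 .$$

Here we used $j\ge3$, and $j-1>L$, which follows from (C2).

Consequently the $p$-th largest index also changes by less than $\Delta/2$, for every $p$. If $p$ is a sensed position and holds channel $k$, then $k\in[m]$ and this index lies in $[\mu_k,\mu_k+\Delta/2)$. For different $k\in[m]$ these intervals are at least $\Delta/2$ apart. So position $p$ holds the same channel in both slots. ∎

Call a slot **contested** if it is calm and two SUs sense a common channel. The next lemma identifies what happens in the other calm slots.

**Lemma 4.** *In a calm slot that is not contested, the sensing sets are $A_1,\dots,A_U$ in some order.*

*Proof.* The sets are disjoint and, by Lemma 2, lie in $[m]$. They therefore partition $[m]$, which proves the claim when $M=1$.

Let $M\ge2$, and let $n_r$ be the number of SUs of rank at most $r$. From their first sensed positions these SUs obtain distinct channels in $[r]$, so $n_r\le r$. By Lemma 2, the last $r(M-1)$ channels of $[m]$ can be sensed only from the last $r(M-1)$ positions of $[m]$. An SU of rank at most $r$ uses $M-1$ of those positions, and any other SU uses none. Hence $n_r\ge r$.

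So $n_r=r$ for all $r$, and each rank is held exactly once. The map from a position $p\in[m]$ to the channel $k(p)$ sensed from it is then a permutation of $[m]$ with $k(p)\le p$. Such a permutation is the identity. ∎

It remains to count contested slots. Let $D_j$ be the number of consecutive contested slots starting at $j$, with $D_j=0$ if $j$ is not contested. Put

$$\gamma=\mu_m^2(1-\mu_1)^{2M-2}\,U^{-U},$$

which is positive by (A2).

**Lemma 5.** *For every $j$, $\mathbb E[D_j\mid\mathcal F_j]\le U\gamma^{-U}$.*

*Proof.* Say that SU $u$ is *at home* if its sensing set is $A_u$, and let $H_s$ be the number of SUs at home in slot $s$. We claim that, whenever $s$ is contested,

$$\Pr\big(s+1\text{ is not calm, or }H_{s+1}>H_s\ \big|\ \mathcal F_s\big)\ge\gamma. \tag{2}$$

Choose two SUs that sense a common channel $k$. Then $k\le m$, and at least one of the two is not at home. By (A1), with probability at least $\mu_m^2(1-\mu_1)^{2M-2}$ both read $k$ idle and all their other channels busy. They then collide on $k$, and both redraw.

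Condition on any such outcome of slot $s$. This fixes which SUs redraw, and it fixes all lists for slot $s+1$. Give each redrawing SU $u$ a target rank as follows.

- (a) If its list begins $1,\dots,m$, the target is $u$.
- (b) Otherwise, the first wrong position $p\le m$ holds a channel larger than $p$. The target is the rank $r$ with $p\in A_r$.

With probability at least $U^{-U}$, all redrawing SUs draw their targets. Suppose that they do and that slot $s+1$ is calm. Lemma 2 rules out case (b), so every redrawing SU is now at home. All other SUs keep their sets, by Lemma 3. Hence $H_{s+1}>H_s$, which proves (2).

In a contested slot $0\le H_s\le U-1$, so $H$ cannot increase $U$ times in a row within a run of contested slots. Applying (2) at most $U$ times, we find that $s,\dots,s+U$ are all contested with probability at most $1-\gamma^U$, given $\mathcal F_s$. Taking $s=j,j+U,j+2U,\dots$ gives

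$$\Pr(D_j>\ell U\mid\mathcal F_j)\le(1-\gamma^U)^\ell,\qquad \ell\ge0.$$

Therefore $\mathbb E[D_j\mid\mathcal F_j]\le U\sum_{\ell\ge0}(1-\gamma^U)^\ell=U\gamma^{-U}$. ∎

**Theorem 2.** *In the model of Section 2, for every $K\in[M]$ and $t\ge2$, the regret of Algorithm 2 against the genie that uses $A_1,\dots,A_U$ satisfies*

$$|R(t)|\le U^2KN\left(1+U\gamma^{-U}\right)\left(\frac{32\ln t}{\Delta^2}+2\right).$$

*In particular, $R(t)=O(\ln t)$.*

*Proof.* Consider a calm slot that is not contested. By Lemmas 2 and 4, the SUs sense the genie's sets and order them correctly, so the conditional expected reward equals the genie's. Hence $|R(t)|\le UK\,\mathbb E[Z+C]$, where $C$ is the number of contested slots.

Such a slot also has no collision, so by (A3) nobody redraws. By Lemma 3, the next slot is not contested either. Since slot 1 is not calm, every maximal run of contested slots begins immediately after a slot that is not calm. Lemma 5 now gives

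$$\mathbb E[C]=\sum_{j=2}^{t}\mathbb E\big[\mathbb I[\,j-1\text{ is not calm}\,]\,D_j\big]\le U\gamma^{-U}\,\mathbb E[Z].$$

Apply Lemma 1 with $V=U$. ∎

## 5 Numerical Results

Lemma 3 of [6] asserts that the sets $A_r$ maximize the expected reward. We have not used this assertion, and an exact computation shows that it can fail.

Take $U=2$, $M=3$, $K=1$, $N=6$, $P_d=0.8$, $P_f=0.3$ and $\theta=(0.6,0.5,0.4,0.3,0.2,0.1)$. An SU that alone senses channels $a<b<c$ has expected reward

$$0.7\,\big[\theta_a+(1-\mu_a)\theta_b+(1-\mu_a)(1-\mu_b)\theta_c\big],\qquad \mu_i=0.2+0.5\,\theta_i .$$

**Table 1.** Expected reward per slot for two allocations.

| Sensing sets | Reward |
|---|---|
| $A_1=\{1,5,6\}$, $A_2=\{2,3,4\}$ | $0.7\,(0.735+0.819)=1.0878$ |
| $\{1,4,6\}$, $\{2,3,5\}$ | $0.7\,(0.7825+0.786)=1.09795$ |

Theorem 2 bounds the regret in absolute value, so Algorithm 2 earns $1.0878\,t+O(\ln t)$ in expectation. It falls behind the second allocation by $0.01015\,t+O(\ln t)$.

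The same reasoning applies to every instance of the model. The regret against the best disjoint allocation is $O(\ln t)$ when the sets $A_r$ are optimal, as they are for $K=M$, and it is linear otherwise. The benchmark in Theorem 2 therefore cannot be raised to any larger reward per slot.

## 6 Conclusion

Under (A1)–(A3), both regret theorems of [6] follow, for all $K$ at once, from a single count of the slots that are not calm. The distributed case needs no bound on how long an SU keeps a wrong order, since each redraw exposes such an order with probability at least $1/U$. We have not optimized constants. The one in Theorem 2 grows faster in $U$ than the one displayed in the proof in [6], and it depends on the probability that an overlap produces a collision.
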